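# On the Price of Noise and Incompatibility in Active Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An *active learner* receives unlabeled examples for free and pays only for the labels it requests. It can save labels by choosing queries that split the remaining hypotheses, as in Dasgupta [6], or by exploiting a *compatibility notion* that ties the target to the distribution, as in Balcan and Blum [2]. Chen [4] combined these ideas to obtain exponential savings for two-sided disjunctions, and asked which weaker assumptions would still give savings. That analysis needs a target that labels every example correctly and is compatible with every example. We remove both requirements, for all concept classes and compatibility notions at once, and find the worst-case cost of doing so.

Let $\Lambda(\epsilon)$ be the number of labels needed to reach error $\epsilon$ when the target is perfect. Let $\Lambda(\epsilon,\beta)$ be the number needed to come within $\epsilon$ of the best concept when that concept may be wrong or incompatible on an adversarial $\beta$ fraction of the data. Our main result is that, in VC dimension $d$ and for all $\beta\ge\epsilon$,

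$$\Lambda(\epsilon,\beta)=\tilde O\left(\frac{d\beta^2}{\epsilon^2}+\frac{\beta}{\epsilon}\,\Lambda(\beta)\right).$$

The first term is known to be necessary. The proof is a black-box reduction, so any saving available with perfect data carries over.

Section 2 sets up the model and reviews earlier bounds. In section 3, we show that the factor $\beta/\epsilon$ cannot be removed. In particular, $\Lambda(\epsilon,\beta)$ can be polynomially larger than $d\beta^2/\epsilon^2+\Lambda(\epsilon)$. In section 4, we prove the upper bound. We deduce that, for every class, reaching error $1.01\cdot\mathrm{opt}+\epsilon$ on arbitrary data takes the same number of labels as learning from perfect data, up to logarithmic factors. In section 5, we determine the noisy label complexity of two-sided disjunctions and of large-margin halfspaces. For the latter, dimension-free exponential savings are possible exactly when the margin exceeds $1/3$.

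## 2 Preliminaries

### 2.1 Compatibility Notions

Fix an instance space $X$ and a class $\mathcal C$ of functions $X\to\{0,1\}$. As usual, we assume that all sets and maps that arise are measurable.

**Definition 1.** A *compatibility notion* is a map $\chi:\mathcal C\times X\to\{0,1\}$. When $\chi(h,x)=0$, we write $h(x)=*$. For a distribution $P$ on $X\times\{0,1\}$, let

$$\mathrm{err}(h)=\Pr_P[h(x)\ne y],\qquad \mathrm{opt}=\inf_{h\in\mathcal C}\mathrm{err}(h).$$

We call $P$ *$\beta$-noisy* if some $h\in\mathcal C$ has $\mathrm{err}(h)\le\beta$, and *noise-free* if it is $0$-noisy.

An incompatible example thus counts as an error, as it does in the modified Hamming metric of [4]. The pair $(\mathcal C,\chi)$ is a partial concept class in the sense of [1], and $\chi\equiv1$ gives ordinary agnostic learning. The *VC dimension* $d$ is the size of the largest set on which every $0/1$ labeling is realized by some concept. We assume $1\le d<\infty$.

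**Example 1.** For *two-sided disjunctions*, concepts and examples are subsets of $[n]$. We have $h(x)=1$ when $x$ meets $h$, and $h$ is compatible with $x$ when $x\subseteq h$ or $x\subseteq[n]\setminus h$. Here $d=n$.

**Example 2.** For *halfspaces of margin $\gamma$*, $X$ is the unit ball of the Hilbert space $\ell^2$. A unit vector $w$ labels $x$ by the sign of $\langle w,x\rangle$, and is compatible with $x$ when $|\langle w,x\rangle|\ge\gamma$. Here $d\le1/\gamma^2$, and $d\ge2$ if $\gamma\le1/\sqrt2$.

### 2.2 Label Complexity

We model an unlimited supply of unlabeled data by giving the learner the marginal $\mathcal D$ of $P$ on $X$. It may draw unlabeled examples and request the label of any of them. It may be randomized, and it may output any classifier $X\to\{0,1\}$.

**Definition 2.** $\Lambda(\epsilon,\beta)$ is the least $q$ for which some learner makes at most $q$ label requests and, for every $\beta$-noisy $P$, attains error at most $\mathrm{opt}+\epsilon$ with probability at least $3/4$. We write $\Lambda(\epsilon)=\Lambda(\epsilon,0)$.

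The function $\Lambda(\epsilon)$ is nonincreasing, and is at least $1$ for $\epsilon<1$. Random labels on a shattered set show that $\Lambda(\epsilon)\ge d/4$ for $\epsilon\le1/8$. A tilde hides factors polylogarithmic in the dimension and inverse accuracy parameters, with absolute constants.

We use two known results. The first concerns passive learning [1].

**Proposition 1.** *(Alon, Hanneke, Holzman, Moran) For noise-free $P$, $O(d/\epsilon)$ random labeled examples suffice to attain error $\epsilon$ with probability $3/4$. For arbitrary $P$, $\tilde O(d/\epsilon^2)$ suffice to attain error $\mathrm{opt}+\epsilon$ with probability $15/16$.*

The second is from [14, 3]. Its proof uses a fixed marginal on a shattered set, so it applies in our model.

**Proposition 2.** *(Kääriäinen; Beygelzimer, Dasgupta, Langford) If $d\ge2$ and $2\epsilon\le\beta\le1/4$, then $\Lambda(\epsilon,\beta)=\Omega(d\beta^2/\epsilon^2)$.*

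Earlier minimax upper bounds treat $\chi\equiv1$ and use the *star number* $s$. This is the size of the largest set on which some concept can have any one of its labels flipped without leaving the class. Hanneke and Yang [10] identify $s$ with the worst-case reciprocal of the splitting index. They place $\Lambda(\epsilon)$ between $\Omega(d+\min\{s,1/\epsilon\})$ and $\tilde O(\min\{s,d/\epsilon\})$, and show that both ends occur. With noise, Hanneke [9] proves

$$\Lambda(\epsilon,\beta)=O(d\beta^2/\epsilon^2)+\tilde O\big(d\min\{s,1/\epsilon\}\big).\tag{1}$$

Even at $\beta=\epsilon$, this can exceed $\Lambda(\epsilon)$ by a factor of about $d$.

### 2.3 Selective Classifiers

A *selective classifier* is a map $g:X\to\{0,1,\bot\}$, where $\bot$ means that $g$ abstains.

**Definition 3.** Relative to $P$ and a reference concept $h^*$, let $\mathrm{abs}(g)=\Pr[g(x)=\bot]$ and

$$\mathrm{exc}(g)=\Pr[g(x)=1-y,\ h^*(x)=y]-\Pr[g(x)=y,\ h^*(x)\ne y].$$

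Thus $\mathrm{exc}(g)$ is the error of $g$ minus that of $h^*$, with both counted only where $g$ predicts.

## 3 A Lower Bound for Noisy Labels

The evident lower bounds on $\Lambda(\epsilon,\beta)$ are $\Lambda(\epsilon)$ and Proposition 2. We show that there is a third obstacle, even when $\chi\equiv1$. Noise can create about $\beta/\epsilon$ decoys, each nearly as expensive to rule out as the target is to learn.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For $8\epsilon\le\beta\le1/50$ and every integer $k\ge c_0\log(1/\epsilon)$, there is a class with $\chi\equiv1$ and $d\le2k$ such that*

$$\Lambda(r)=O\left(\frac1r+\frac k\beta\log\frac k\epsilon\right)\ \text{ for all } 0<r<1,\qquad \Lambda(\epsilon,\beta)=\Omega\left(\frac{k}{\epsilon\log(1/\beta)}\right).$$

*Proof.* Set $p=\beta/2$, $N=\lfloor p/(4\epsilon)\rfloor\ge1$, $M=\lceil k/\epsilon^2\rceil$, and

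$$z=\lceil 2\ln(2^{k+1}M)/p\rceil=O(k/\beta).$$

Let $\mu_p$ be the law of $M$ independent Bernoulli($p$) bits. We first construct a code.

**Lemma 1.** *There are strings $f_1,\dots,f_{2^k}\in\{0,1\}^M$ with the following properties.*

1. *Each has at least $pM/2$ ones.*
2. *There is no labeling of $z$ coordinates whose $z$ single-bit flips all occur as restrictions of these strings.*
3. *For every subcube $U$ with $\mu_p(U)\ge2^{-k/2}$, the fraction of the strings in $U$ is between $0.99\mu_p(U)$ and $1.01\mu_p(U)$.*

*Proof.* Draw the strings independently from $\mu_p$. By Chernoff bounds, property 1 fails with probability at most $2^ke^{-pM/8}$, and property 3 fails with probability at most $2\cdot3^M\exp(-2^{k/2}/30000)$.

A violation of property 2 specifies $z$ coordinates, their labels, and $z$ distinct strings, and then prescribes $z^2$ independent bits. Its probability is at most

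$$(2^{k+1}M)^z(1-p)^{z^2}\le(2^{k+1}M)^{-z}.$$

For large enough $c_0$, the three failure probabilities sum to less than $1$. □

Let $X$ consist of $N$ blocks, each a copy of $[M]$. The concept $h_{b,i}$ equals $f_i$ on block $b$ and $0$ elsewhere. There are at most $N2^k$ concepts, so $d\le2k$.

*The noise-free upper bound.* Request the labels of $\lceil3/r\rceil$ random examples, and output $0$ if none is positive. This produces error greater than $r$ with probability at most $e^{-3}<1/8$.

A positive example reveals the target's block. In that case, visit the points of positive mass in that block in random order. As in [5], request a label only when it is not determined by earlier labels. By property 2, among any $j$ points fewer than $z$ are undetermined by the other $j-1$. The $j$th point is therefore queried with probability at most $z/j$. By Markov's inequality, we finish within $8z(1+\ln M)$ requests with probability at least $7/8$. This proves the bound on $\Lambda(r)$.

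*The noisy lower bound.* Let $\mathcal D$ be uniform on $X$, and choose a deterministic labeling at random in one of two ways.

- In the *null* experiment, all labels are independent Bernoulli($p$) bits, and $b$ is an independent uniform block.
- In the *planted* experiment, the labels on block $b$ are then replaced by a uniformly chosen $f_i$.

Define the *gain* of a classifier to be the error of the all-zero classifier minus its own error. In the planted experiment, $h_{b,i}$ has gain at least $p/(2N)\ge2\epsilon$. Its expected error is at most $p$, so the instance is $\beta$-noisy with probability at least $1/2$. A valid learner must therefore achieve gain at least $\epsilon$ with probability at least $3/8$. Fix its randomness so that this still holds, and assume it never repeats a query.

Suppose it makes at most $q\le Nk/(300H(p))$ requests, where $H$ is binary entropy. For a transcript $\tau$, let $Q_b(\tau)$ be the $\mu_p$-measure of the subcube specified by the answers in block $b$. In the null experiment, each answer has entropy $H(p)$, so

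$$\mathbb E\log_2\frac1{Q_b(\tau)}\le\frac{qH(p)}N\le\frac k{300}.$$

Call $(\tau,b)$ *typical* if $Q_b(\tau)\ge2^{-k/3}$. By Markov's inequality, the pair is typical with null probability at least $0.99$. By property 3, each typical pair has planted probability at least $0.99$ times its null probability. The pair is therefore typical with planted probability at least $0.98$.

Condition on a typical pair in the planted experiment. An unqueried point outside block $b$ is positive with probability $p$. By property 3, an unqueried point inside block $b$ is positive with probability at most

$$1-\frac{0.99(1-p)}{1.01}\le0.03.$$

The transcript fixes the set on which the learner predicts $1$. By Markov's inequality, with probability at least $0.94$ at most half of the unqueried points in this set are positive. The gain is then at most $q/(NM)<\epsilon$.

Thus the learner achieves gain $\epsilon$ with probability at most $0.08$, a contradiction. The theorem follows because $Nk/H(p)=\Omega\big(k/(\epsilon\log(1/\beta))\big)$. □

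If $k\ge\beta/\epsilon$ and $\beta\le\epsilon^{2/3}$, then $\Lambda(\beta)$, $\Lambda(\epsilon)$ and $d\beta^2/\epsilon^2$ are all $\tilde O(k/\beta)$. The noisy complexity is larger by a factor $\tilde\Omega(\beta/\epsilon)$. For example, $\beta=\epsilon^{2/3}$ and $k=\lceil\epsilon^{-1/3}\rceil$ give

$$\Lambda(\epsilon)+d\beta^2/\epsilon^2=\tilde O(\epsilon^{-1}),\qquad \Lambda(\epsilon,\beta)=\tilde\Omega(\epsilon^{-4/3}).$$

## 4 Label Complexity under Noise

We now prove that no class or compatibility notion behaves worse than this. Following Zhang and Chaudhuri [16], we repeatedly predict on most of the space and recurse on the rest. As in Hanneke [9], we finish with passive learning on a small region.

The main step is to build a selective classifier using a number of labels governed by $\Lambda(\beta)$, with no extra factor of $d$.

**Theorem 2.** *Let $0<\epsilon\le\beta$, let $L\ge\log_2(2/\epsilon)$ be an integer, and suppose $\lambda:=10^6L\beta\le1/12$. There is a learner which, given $\mathcal D$ and*

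$$O\left(\frac\beta\epsilon\,\Lambda(\beta)L^4\right)$$

*random labeled examples, outputs a selective classifier $\hat g$ such that, for every $h^*\in\mathcal C$ with $\mathrm{err}(h^*)\le\beta$,*

$$\mathbb E\,\mathrm{abs}(\hat g)\le\frac1{16},\qquad \mathbb E\max\{\mathrm{exc}(\hat g),0\}\le4\epsilon.$$

*Proof.* Put $m=72000\,L\,\Lambda(\beta)$. We first turn a noise-free active learner into a passive learner that may abstain, using a leave-one-out argument in the style of [11]. See [8] for an earlier connection between these two models.

**Lemma 2.** *There is a randomized map $\mathrm{Sel}$ from sequences of $m$ labeled examples to selective classifiers with the following property. On a sample from any noise-free distribution, its output $g$ satisfies*

$$\mathbb E\Pr[g(x)=\bot]\le10^{-3},\qquad \mathbb E\Pr[g(x)=1-y]\le7\beta.$$

*If $6\beta(m+1)<1$, the second bound improves to $\epsilon$. The map is not given the distribution.*

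*Proof.* Let $\mathcal A$ take a majority vote of $72L$ independent runs of an optimal noise-free active learner with accuracy $\beta$. It requests at most $m/1000$ labels. By Hoeffding's inequality, at least two thirds of the runs succeed, except with probability $e^{-L}\le\epsilon$. On this event, wherever the majority errs, at least a sixth of all runs are successful runs that err. The majority then has error at most $6\beta$.

Given $(x_1,y_1),\dots,(x_m,y_m)$, choose one random seed for $\mathcal A$. To evaluate $g(x)$, run $\mathcal A$ with this seed on the uniform distribution over the multiset $\{x_1,\dots,x_m,x\}$, answering its requests from the sample. Return $\bot$ if it requests a point absent from the sample. Otherwise return its prediction at $x$. If inconsistent input makes the simulation undefined, return $\bot$.

For the analysis, draw $m+1$ noise-free examples and regard one as the test example. Their empirical distribution is almost surely noise-free. Condition on their multiset and on the seed, and consider the run of $\mathcal A$ in which every request is answered. The test example is uniform in the multiset.

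We abstain only if the test point occurs exactly once and is queried in this run. That has probability at most $10^{-3}$. Otherwise we reproduce the run's prediction, so the expected error is at most $6\beta+\epsilon\le7\beta$. If $6\beta(m+1)<1$, empirical error at most $6\beta$ means empirical error zero, which gives the improvement. □

Fix $h^*$, and call an example *clean* if $h^*(x)=y$. Conditioning $P$ on clean examples gives a noise-free distribution.

*The case $\beta m\le10^{-3}$.* Run $\mathrm{Sel}$ on $6L$ independent samples. Let $\hat g$ predict a label if more than two thirds of the runs predict it, and abstain otherwise.

Each sample is entirely clean with probability at least $1-10^{-3}$. By Hoeffding's inequality, at least two thirds of the samples are entirely clean, except with probability $\epsilon$. On that event, an error of $\hat g$ at a clean example requires a third of all runs to have clean samples and to err there. Lemma 2 and Markov's inequality give

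$$\mathbb E\Pr[\hat g(x)=1-y,\ h^*(x)=y]\le4\epsilon.$$

Abstention at a clean example requires a third of the runs to fail to predict $y$. Hence

$$\mathbb E\,\mathrm{abs}(\hat g)\le\beta+3(2\cdot10^{-3}+\epsilon)\le1/16.$$

This proves the theorem in the first case, with $6Lm$ labels.

*The case $\beta m>10^{-3}$.* We can no longer rely on clean samples. Instead we show that if $h^*$ beats a selective classifier $g$, then a region rich in mistakes of $g$ can be guessed without any labels. We find it by training $\mathrm{Sel}$ on randomly corrupted predictions of $g$. Running a realizable learner on guessed labels is an idea of Hopkins, Kane, Lovett and Mahajan [13]. The saving here comes from guessing only about $\lambda m$ labels at each step.

For $A\subseteq\{g\ne\bot\}$, write $\mathrm{mis}(A)=\Pr[x\in A,\ y\ne g(x)]$. Set

$$K=10\lambda mL^2+3L=O(\beta mL^3).$$

**Lemma 3.** *There is a randomized procedure which, given $\mathcal D$ and $g$, requests no labels and returns a set $A\subseteq\{g\ne\bot\}$. Whenever $\mathrm{exc}(g)\ge\epsilon$, with probability at least $e^{-K}$ the set satisfies*

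$$\mathrm{mis}(A)\ge\lambda\,\mathcal D(A)\qquad\text{and}\qquad \mathrm{mis}(A)\ge\mathrm{exc}(g)/2.\tag{2}$$

*Proof.* Start with $A_0=\{g\ne\bot\}$. Given $A_j$, draw $m$ points from $\mathcal D$ conditioned on $A_j$. Label them by $g$, and flip each label independently with probability $\lambda$. Apply $\mathrm{Sel}$ with a fresh seed to obtain $g'$, and set

$$A_{j+1}=\{x\in A_j:g'(x)\ne g(x)\}.$$

If $\mathcal D(A_j)=0$, simply set $A_{j+1}=A_j$. Return a uniformly random one of $A_0,\dots,A_L$.

For the analysis, define

$$G(A)=\Pr[x\in A,\ y=h^*(x)\ne g(x)],\qquad Z=\Pr[g(x)=y,\ h^*(x)\ne y].$$

Then $G(A_0)-Z=\mathrm{exc}(g)\ge\epsilon$, and $G(A)\le\mathrm{mis}(A)$. Call $A_j$ *good* if

$$\mathcal D(A_j)\le2^{-j}\qquad\text{and}\qquad G(A_j)\ge\left(1-\frac j{2L}\right)G(A_0).$$

Call it *dense* if $\mathrm{mis}(A_j)\ge\lambda\mathcal D(A_j)$. A good, dense set satisfies (2). The set $A_0$ is good. If $A_L$ is good, it is also dense, since $\mathrm{mis}(A_L)\ge\epsilon/2\ge2^{-L}$.

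Suppose $A=A_j$ is good but not dense. We bound from below the probability that $A_{j+1}$ is good. Let $B=\{x\in A:h^*(x)\ne g(x)\}$, which includes the points of $A$ incompatible with $h^*$. Since $Z\le G(A_0)\le2G(A)$,

$$\mathcal D(B)\le\mathrm{mis}(A)+Z\le3\,\mathrm{mis}(A)<3\lambda\,\mathcal D(A).\tag{3}$$

Let $Q$ be the law of one artificially labeled example. We compare it with

$$Q'=(1-\lambda)\mu+\lambda\nu.$$

Here $\mu$ is the law of $(x,g(x))$ for $x$ drawn from $\mathcal D$ conditioned on $A\setminus B$, and $\nu$ is $P$ conditioned on $\{x\in A,\ y=h^*(x)\ne g(x)\}$. The concept $h^*$ has zero error under $Q'$, so $Q'$ is noise-free.

If the sample came from $Q'$, Lemma 2 would give

$$\mathbb E\,\mu(g'\ne g)\le\frac{10^{-3}+7\beta}{1-\lambda}\le\frac1{16},\qquad \mathbb E\,\nu(g'=g)\le\frac{7\beta}\lambda\le\frac1{8L}.$$

By Markov's inequality, the event

$$E=\{\mu(g'\ne g)\le1/4\ \text{ and }\ \nu(g'=g)\le1/(2L)\}$$

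would then have probability at least $1/2$. On $E$, the set $A_{j+1}$ is good, because (3) gives

$$\mathcal D(A_{j+1})\le\left(\frac14+3\lambda\right)\mathcal D(A)\le\frac{\mathcal D(A)}2,$$

and $G(A_{j+1})\ge(1-1/(2L))G(A)$.

It remains to pass from $Q'$ to $Q$. On examples with $y=g(x)$, the density $dQ'/dQ$ is at most $1/(1-3\lambda)$, by (3). The other examples have $Q'$-mass $\lambda$, and on them the density is at most $\mathcal D(A)/G(A)\le2/\epsilon$. Therefore

$$\mathrm{KL}(Q'\|Q)\le\ln\frac1{1-3\lambda}+\lambda\ln\frac2\epsilon\le5\lambda L.$$

Let $a$ be the probability of $E$ when the sample comes from $Q$. Data processing for relative entropy gives $5\lambda Lm\ge\frac12\ln(1/a)-\ln2$, so $a\ge\frac14e^{-10\lambda Lm}$.

The sequence therefore stays good until it first becomes dense with probability at least $4^{-L}e^{-10\lambda L^2m}$. The procedure returns that particular set with probability $1/(L+1)$. The product is at least $e^{-K}$. □

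We would like to keep abstaining on such regions until none remains. This could take about $\beta/\epsilon$ steps, and we cannot afford a fresh labeled sample for each. We make all the choices at once with the exponential mechanism [15], using a prior that is almost invariant under taking one more step.

*The learner.* Draw $2m$ labeled examples and one seed for $\mathrm{Sel}$. These define a distribution $\pi_0$ on selective classifiers as follows. Delete each example independently with probability $\beta$. If at least $m$ remain, apply $\mathrm{Sel}$ with the chosen seed to the first $m$. Otherwise abstain everywhere.

Write $g^A$ for $g$ modified to abstain on $A$. Let $\Gamma$ be the Markov kernel sending $g$ to $g^A$, with $A$ drawn as in Lemma 3. Define

$$\pi=\sum_{t\ge0}2^{-t-1}\,\pi_0\Gamma^t.$$

Since $\pi=\frac12\pi_0+\frac12\pi\Gamma$, we have the inequalities of measures

$$\pi_0\le2\pi,\qquad \pi\Gamma\le2\pi.\tag{4}$$

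Charge loss $1$ for a wrong prediction, $\theta=\lambda/120$ for abstention, and $0$ for a correct prediction. Draw a fresh sample $S$ of $n=\lceil30(K+2)/\epsilon\rceil$ labeled examples, and let $\ell_S(g)$ be the total loss of $g$ on $S$. Output $\hat g$ drawn from

$$\pi_S(dg)=\frac{e^{-\ell_S(g)}\,\pi(dg)}{W},\qquad W=\int e^{-\ell_S}\,d\pi.$$

The number of labels is $2m+n=O((\beta/\epsilon)\Lambda(\beta)L^4)$, as required.

The analysis uses the standard fact that differentially private choices generalize (see [7]). We condition on $\pi_0$ whenever we apply it.

**Lemma 4.** *Let $\varphi(g,x,y)\ge0$ be a function that does not depend on $S$, and let $(x,y)\sim P$ be independent. Then $\mathbb E\,\frac1n\sum_i\varphi(\hat g,x_i,y_i)$ and $\mathbb E\,\varphi(\hat g,x,y)$ are within a factor $e^2$ of each other.*

*Proof.* Replacing one example changes both $e^{-\ell_S(g)}$ and $W$ by a factor of at most $e$. It therefore changes $\pi_S$ by a factor of at most $e^2$. Exchange $(x_i,y_i)$ with $(x,y)$ and average over $i$. □

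*Abstention.* Suppose $b$ of the initial $2m$ examples are not clean, and let $g_0$ be the classifier obtained by deleting exactly those. Then $\pi_0(\{g_0\})\ge e^{-K_0}$, where $K_0=bL+4\beta m$. We have $\mathbb E K_0+1\le K$ and $\Pr[b>m]\le2\beta$.

Conditional on the positions of the deleted examples, the others are independent clean examples. By Lemma 2, the expected loss of $g_0$ on one fresh example is therefore at most $8\beta+\theta(10^{-3}+3\beta)$.

Since $\int e^{\ell_S}d\pi_S=1/W$, Jensen's inequality and (4) give

$$\int\ell_S\,d\pi_S\le\ln(1/W)\le\ell_S(g_0)+K_0+1.$$

Taking expectations, and using Lemma 4 and $K/n\le\beta$, we obtain

$$\mathbb E\,\mathrm{abs}(\hat g)\le e^2\left(\frac{9\beta}\theta+10^{-3}+3\beta\right)\le\frac1{16}.$$

*Excess error.* For every $S$, the second inequality in (4) gives

$$\iint e^{\ell_S(g)-\ell_S(g')}\,\Gamma(g,dg')\,\pi_S(dg)=\frac1W\int e^{-\ell_S}\,d(\pi\Gamma)\le2.\tag{5}$$

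For the analysis only, attach a random set $A$ to $\hat g$. If $\mathrm{exc}(\hat g)\ge\epsilon$, draw $A$ from Lemma 3 conditioned on (2). Otherwise let $A=\emptyset$. The law of $A$ given $\hat g$ does not depend on $S$. In both cases,

$$\mathcal D(A)\le\mathrm{mis}(A)/\lambda,\qquad \max\{\mathrm{exc}(\hat g),0\}\le\epsilon+2\,\mathrm{mis}(A).\tag{6}$$

The conditioning increases probabilities by a factor of at most $e^K$. Hence (5) implies $\mathbb E\,e^{\ell_S(\hat g)-\ell_S(\hat g^A)}\le2e^K+1$. By Jensen's inequality,

$$K+2\ \ge\ \mathbb E\big[\ell_S(\hat g)-\ell_S(\hat g^A)\big]=\mathbb E\sum_{i=1}^n\mathbf 1[x_i\in A]\big(\mathbf 1[y_i\ne\hat g(x_i)]-\theta\big).$$

Average over $A$ and apply Lemma 4 separately to the positive and negative terms. Using (6) and $\theta\le\lambda/(2e^4)$, we get

$$\frac{K+2}n\ \ge\ e^{-2}\,\mathbb E\,\mathrm{mis}(A)-\theta e^2\,\mathbb E\,\mathcal D(A)\ \ge\ \frac{\mathbb E\,\mathrm{mis}(A)}{2e^2}.$$

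By (6) again, $\mathbb E\max\{\mathrm{exc}(\hat g),0\}\le\epsilon+4e^2(K+2)/n\le2\epsilon$. This completes the proof of Theorem 2. □

Recursing on the abstention region gives our main result.

**Theorem 3.** *For every concept class and compatibility notion, and all $0<\epsilon\le\beta\le1$ with $\epsilon\le1/2$,*

$$\Lambda(\epsilon,\beta)\le\tilde O\left(\frac{d\beta^2}{\epsilon^2}\right)+O\left(\frac\beta\epsilon\,\Lambda(\beta)\log^6\frac1\epsilon\right).$$

*Proof.* Choose $h^*$ with $\mathrm{err}(h^*)\le\min\{\beta,\mathrm{opt}+\epsilon/2\}$. Set

$$J=\lceil\log_{16}(1/\beta)\rceil+1,\qquad \epsilon'=\frac{\epsilon}{256J},\qquad L=\lceil\log_2(2/\epsilon')\rceil.$$

Start with $R_0=X$, and write $p_j=\mathcal D(R_j)$. Stop as soon as $p_j<2\cdot10^7L\beta$. Otherwise apply Theorem 2 to $P$ conditioned on $R_j$, with parameters $\epsilon'/p_j$, $\beta/p_j$ and $L$. Its hypotheses hold by the stopping rule. Keep its predictions on $R_j$, and let $R_{j+1}\subseteq R_j$ be the region where it abstains. Give up if we have not stopped after $J$ stages.

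Since $\Lambda(\beta/p_j)\le\Lambda(\beta)$, the stages together use $O(J(\beta/\epsilon')\Lambda(\beta)L^4)$ labels. This is the second term of the bound.

Each stage reduces the expected remaining mass by a factor of at least $16$. We therefore give up with probability at most $16^{-J}/\beta\le1/16$. Measured under $P$, the positive part of each stage's excess error has expectation at most $4\epsilon'$. The total excess is thus at most $\epsilon/4$, except with probability $1/16$.

The final region has mass $p=O(L\beta)$. If $p\le\epsilon/4$, predict arbitrarily there. Otherwise apply the agnostic learner of Proposition 1 to that region with accuracy $\epsilon/(4p)$. This takes $\tilde O(d\beta^2/\epsilon^2)$ labels and adds at most $\epsilon/4$ to the excess, except with probability $1/16$.

With probability at least $13/16$, the combined classifier has error at most $\mathrm{err}(h^*)+\epsilon/2\le\mathrm{opt}+\epsilon$. □

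**Remark 1.** Since $\Lambda(\beta)=O(d/\beta)$, Theorem 3 extends the bound $\tilde O(d\beta^2/\epsilon^2+d/\epsilon)$ from (1) to every compatibility notion. It replaces $d$ in the second term by the possibly much smaller quantity $\beta\Lambda(\beta)$.

When $\chi\equiv1$ and $\beta\le1/8$, we may use (1) on the final region. The first term then becomes $O(d\beta^2/\epsilon^2)$, without logarithms, at an extra cost of $\tilde O(d\beta/\epsilon)=\tilde O((\beta/\epsilon)\Lambda(\beta))$.

If a small multiplicative loss in the error is allowed, the bound is tight for every class, and the noise level need not be known.

**Corollary 1.** *Let $0<\epsilon\le1/8$ and $0<\alpha\le1$. There is a learner using $\tilde O(\Lambda(\epsilon)/\alpha+d/\alpha^2)$ labels which, for every $P$, attains error at most $(1+\alpha)\mathrm{opt}+\epsilon$ with probability at least $3/4$. For fixed $\alpha$, the optimal label complexity of this task is $\tilde\Theta(\Lambda(\epsilon))$.*

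*Proof.* For each $\beta$ among $\epsilon,2\epsilon,4\epsilon,\dots$ below $1$, and for $\beta=1$, run Theorem 3 twice with accuracy $\alpha\beta/8$. The distribution is $\beta$-noisy for one of these values with $\beta\le\max\{\epsilon,2\,\mathrm{opt}\}$. With probability at least $15/16$, some output therefore has error at most $(1+\alpha/4)\mathrm{opt}+\epsilon/8$.

For each ordered pair $f,f'$ of outputs whose disagreement region has positive mass, estimate the probability that $f$ errs conditional on that region. With $\tilde O(1/\alpha^2)$ labels in total, all estimates are accurate to $\alpha/20$ with probability at least $15/16$.

Return any $f$ whose estimates are all at most $1/2+\alpha/20$. The best output $f^*$ qualifies, and every qualifying $f$ satisfies

$$\mathrm{err}(f)-\mathrm{err}(f^*)\le\frac\alpha5\,\mathcal D(f\ne f^*)\le\frac\alpha5\big(\mathrm{err}(f)+\mathrm{err}(f^*)\big).$$

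Thus $\mathrm{err}(f)\le(1+\alpha/2)\mathrm{err}(f^*)\le(1+\alpha)\mathrm{opt}+\epsilon$.

For the last claim, recall that $d\le4\Lambda(\epsilon)$. Conversely, any learner for this task attains error $\epsilon$ on noise-free data, and so needs $\Lambda(\epsilon)$ labels. □

## 5 Noise and Compatibility Notions

Theorem 3 lets us analyze a compatibility notion on perfect data and then read off a guarantee for imperfect data. We do this for both examples from section 2. Throughout this section, $2\epsilon\le\beta\le1/4$.

**Corollary 2.** *For two-sided disjunctions on $n\ge2$ variables, $\Lambda(\epsilon,\beta)=\tilde\Theta(n\beta^2/\epsilon^2)$.*

*Proof.* Use the commonality graph described in [4]: join two variables if they occur together in an example of positive mass. With noise-free data, each component lies inside the target or inside its complement. One label for each component that occurs in the data suffices, so $\Lambda(\beta)\le n$. Apply Theorem 3 and Proposition 2. □

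For $\beta=O(\epsilon)$, the exponential savings of [4] thus hold under every marginal, even when both the labels and two-sidedness are violated adversarially.

Two-sidedness is a margin condition, so it is natural to ask whether a Euclidean margin has the same effect. The answer changes at $1/3$.

**Theorem 4.** *Fix $0<\gamma\le1/\sqrt2$. For halfspaces of margin $\gamma$, with constants depending only on $\gamma$,*

$$\Lambda(\epsilon,\beta)=\begin{cases}\tilde\Theta(\beta^2/\epsilon^2)&\text{if }\gamma>1/3,\\[2pt] \tilde\Theta(\beta^2/\epsilon^2+1/\epsilon)&\text{if }\gamma\le1/3.\end{cases}$$

*Proof.* Proposition 2 gives the lower bound $\Omega(\beta^2/\epsilon^2)$ in both cases.

Suppose $\gamma\le1/3$. The upper bound follows from Remark 1. For the remaining lower bound, take $N=\lceil1/\epsilon\rceil-1$ and

$$x_i=\sqrt{1/3}\,e_0+\sqrt{2/3}\,e_i,\qquad w_i=\sqrt{1/3}\,e_0-\sqrt{2/3}\,e_i\qquad(1\le i\le N).$$

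Then $\langle w_i,x_j\rangle$ equals $-1/3$ for $i=j$ and $1/3$ otherwise. Under the uniform distribution on the $x_j$, error at most $\epsilon$ requires identifying the unique negative point. Against a random $w_i$, a learner with $q$ queries does so with probability at most $(q+1)/N$. Hence $\Lambda(\epsilon,\beta)\ge\Lambda(\epsilon)=\Omega(1/\epsilon)$.

Now suppose $\gamma>1/3$. Configurations of this kind then have bounded size.

**Lemma 5.** *Let $x_1,\dots,x_N$ lie in the unit ball. Suppose unit vectors $w_i$ satisfy $\langle w_i,x_i\rangle\le-\gamma$ and $\langle w_i,x_j\rangle\ge\gamma$ for $j\ne i$. Then $N\le4/(3\gamma-1)$.*

*Proof.* Let $\bar x$ be the mean of the $x_i$. We have $\langle w_i,\bar x\rangle\ge\gamma-2/N$, so

$$\|2\bar x-x_i\|\ge\langle w_i,2\bar x-x_i\rangle\ge3\gamma-4/N.$$

The mean of $\|2\bar x-x_i\|^2$ equals the mean of $\|x_i\|^2$, which is at most $1$. Thus $3\gamma-4/N\le1$. □

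To label a finite noise-free sample $S$, we combine the Perceptron algorithm with the specifying sets of Hegedűs [12]. Let $u$ be the Perceptron's current labeling of $S$. Choose a minimal $T\subseteq S$ such that every concept compatible with $S$ that agrees with $u$ on $T$ agrees with $u$ on all of $S$.

By minimality, for each $x\in T$ some such compatible concept differs from $u$ on $T$ exactly at $x$. After negating the points that $u$ labels negative, Lemma 5 gives $|T|\le4/(3\gamma-1)$.

Query all of $T$. Either $u$ is confirmed on $S$, or we find a mistake and update the Perceptron. There are at most $1/\gamma^2<9$ updates, so $36/(3\gamma-1)$ requests label the whole sample. By Proposition 1, $\Lambda(r)\le36/(3\gamma-1)$ for every $r>0$. Theorem 3 now gives the upper bound. □

## 6 Discussion

For every class and compatibility notion with $d\ge2$, and for $2\epsilon\le\beta\le1/4$, we now have

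$$\Omega\left(\frac{d\beta^2}{\epsilon^2}+\Lambda(\epsilon)\right)\ \le\ \Lambda(\epsilon,\beta)\ \le\ \tilde O\left(\frac{d\beta^2}{\epsilon^2}+\frac\beta\epsilon\,\Lambda(\beta)\right).$$

The two sides agree up to logarithms when $\beta=O(\epsilon)$, and whenever $\beta\Lambda(\beta)=\tilde O(\epsilon\Lambda(\epsilon))$. Theorem 1 gives classes for which they are polynomially far apart and the upper bound is the truth. To our knowledge, this is the first general reduction from agnostic to realizable active learning that loses no polynomial factor in the dimension.

Several questions remain. We do not have a formula for $\Lambda(\epsilon,\beta)$ for every individual class when $\beta\gg\epsilon$. In Theorem 1, the additional labels are spent deciding which block contains a codeword, so such a formula may have to involve the complexity of property testing.

Our bound also does not subsume every case of (1). For $\chi\equiv1$ and finite star number, it gives a second term $\tilde O(s\beta/\epsilon)$. This improves on $\tilde O(ds)$ when $\beta/\epsilon$ is well below $d$, but can be worse otherwise.

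Finally, we have counted only labels. The distribution $\pi_S$ can be sampled by rejection, but this may take exponential time and exponentially many unlabeled examples. It would be interesting to identify the compatibility notions for which the reduction can be made efficient.
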